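# Beating ratio f for MIN SET COVER: an almost-linear reduction up to nearly logarithmic frequency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time needed to approximate MIN SET COVER within ratio $rf$, where $f$ is the maximum frequency and $r<1$ is fixed. Let $n$ and $m$ be the numbers of elements and of sets. Under the randomized Satisfiability Hypothesis, we show that this time is $2^{n^{1-o(1)}}$ whenever $f$ exceeds a constant depending on $r$ and $f=o(\log n/\log\log\log n)$. This range is optimal up to the triple logarithm, since polynomial time suffices once $f\geqslant \ln n/\ln(1/(1-r))$. Under the same hypothesis, the exponent of the known $O^*(2^{m/rf})$ algorithm is optimal up to a factor $m^{o(1)}$ for all large $f\leqslant 2^{(\log m)^c}$, where $c=c(r)>0$. Both bounds follow from one unconditional randomized reduction from 3SAT.

## 1 Introduction

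An instance of MIN SET COVER is a family $\mathcal S$ of $m$ subsets of a ground set $C$ of $n$ elements. One seeks a subfamily that covers $C$ and has minimum size, denoted by opt. We write $f$ for an upper bound on the number of sets containing any one element, and set $d=m+n$. The notation $O^*(\cdot)$ hides factors polynomial in $d$.

Ratio $f$ is achievable in polynomial time ([11]). So is ratio $1+\ln n$, which is essentially optimal when $f$ is unrestricted ([10]). For constant $f\geqslant3$, ratio $f-1-\varepsilon$ is **NP**-hard ([7]), and so is $f-\varepsilon$, by [14] and the recent proof of the Unique Games Conjecture ([19]). For growing frequency, [7] gives hardness about $f/2$ up to a small power of $\log n$. Hardness $\Omega(f/\log^2f)$ is shown in [21] when $f$ is logarithmic in the maximum set size. These reductions have polynomial or larger blow-up, so they do not determine the running time required.

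Bourgeois, Escoffier and Paschos [5] asked how this running time depends on the ratio. For unrestricted frequency, see [6]. In Section 2.3 of [5], they reach ratio $rf$ in time $O^*(2^{m/rf})$ when $rf$ is an integer. They also give a refined algorithm that calls an exact solver on at most $(1-r+1/f)n$ elements. This leaves a basic question: *is nearly exponential time necessary for ratio $rf$, and up to which frequency?*

The Exponential Time Hypothesis has been refuted (see [17]). We use instead the *randomized Satisfiability Hypothesis* (rSH, [17]): for no $\delta>0$ can a bounded-error algorithm decide 3SAT formulas of size $N$ in time $2^{O(N^{1-\delta})}$. The closest earlier result is due to Karthik C. S. and Minzer [13]. They derive a nearly exponential lower bound for ratio $f-1-\varepsilon$ from the hardness of 3SAT, for *constant* $f$.

We answer the question for almost all large frequencies. For every $r<1$, we reduce a formula of size $N$ to an instance with frequency $f$, gap $rf$, and
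$$m\leqslant N^{1+o(1)},\qquad n\leqslant N^{1+o(1)}(\log f)^{O(f)}.$$
This holds for $f_0\leqslant f\leqslant 2^{(\log N)^c}$, where $f_0$ and $c>0$ depend on $r$ (Theorem 1). Table 1 lists the consequences. We do not settle, in terms of $n$, the frequencies between $\log n/\log\log\log n$ and $\Theta(\log n)$.

| Frequency | Sufficient time | Excluded under rSH, for all $\delta>0$ |
|---|---|---|
| $f_0\leqslant f=o(\log n/\log\log\log n)$ | $O^*(2^{O(n(1-r)^f)})$ | $O^*(2^{d^{1-\delta}})$ |
| $f\geqslant\ln n/\ln(1/(1-r))$ | polynomial | |
| $f_0\leqslant f\leqslant2^{(\log m)^{c/2}}$, any $n$ | $O^*(2^{m/\lfloor rf\rfloor})$ ([5]) | $O^*(2^{m^{1-\delta}})$ |

Table 1: Time needed for ratio $rf$, for fixed $r<1$.

The difficulty is one of size. The biased long code of [7] has size at least exponential in a large power of $f$. A tree of small long codes avoids this cost, but placing each level on an independent part of the formula raises $N$ to a power. We place all levels at nearby points of a Boolean cube instead. Each level then reveals a small neighborhood, in which the formula may well be satisfiable. To prevent cheating, a branch of the tree may *forget* any one of its earlier levels. We prove that local solutions which survive all these deletions yield a global one.

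Section 2 gives the upper bound. Section 3 develops the tools, Section 4 presents the reduction, and Section 5 derives the lower bounds.

## 2 Rounding followed by exact completion

The following algorithm, denoted by `Round`, combines the LP rounding of [15, 21], pipage rounding [1] and the exact completion used in [5]. It is parametrized by an integer $0\leqslant q\leqslant f$.

1. Compute an optimal fractional cover $x$ and set $y_S=\min\{1,qx_S\}$.
2. Let $U(y)=\sum_{e\in C}\prod_{S\ni e}(1-y_S)$. While $y$ has two fractional coordinates, shift mass between them until one is integral, without increasing $U$.
3. Take the sets with $y_S>0$, and cover the remaining elements optimally by dynamic programming.

**Proposition 1.** *`Round` achieves ratio $q+1$ in time $O^*(2^{n(1-q/f)^f})$.*

*Proof.* After step 1, each product in $U$ is either zero or, by the AM-GM inequality, at most $(1-q/f)^f$. Step 2 is possible because $U$ is concave along each shift. Step 3 first takes at most $q\cdot\mathrm{opt}$ sets, which leave at most $U(y)$ elements uncovered. It then takes at most opt further sets. ∎

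For $f\geqslant1/r$, take $q=\lfloor rf\rfloor-1$. Then $(1-q/f)^f\leqslant e^{2/(1-r)}(1-r)^f$, which gives the first two upper bounds of Table 1.

## 3 Tools for the reduction

Fix $r$ and a rational $0<\varepsilon\leqslant(1-r)/10$. Implicit constants may depend on $\varepsilon$, and both $f$ and $N$ are assumed large enough. Set $\ell=\lceil\log f\rceil$ and $\Lambda=\log N$, where $\log$ is binary.

We write $\mu_p$ for the law of a random subset containing each point independently with probability $p$. Entropy H and divergence KL use natural logarithms. The data processing inequality gives, for any event $\mathcal E$,
$$Q(\mathcal E)\geqslant1/2\quad\Longrightarrow\quad P(\mathcal E)\geqslant\tfrac14e^{-2\,\mathrm{KL}(Q\|P)}.\tag{1}$$

### 3.1 Covering with sets from a dense family

The next two lemmas are counting versions of arguments in [7]. The first uses a sequential coupling in the style of [16].

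Let $|\Sigma|=R\geqslant2$, $L\geqslant4$, $0<\theta\leqslant1$ and $p=(1+\theta)/L$. Procedure `Split` works as follows.

1. Assign each point of $\Sigma$, uniformly and independently, to one of $L$ *cores*.
2. Obtain $E_a$ from the $a$-th core by deleting each of its points with probability $1/R$ and adding each other point with probability $\theta/(L-1)$.

**Lemma 1.** *Let $\mathcal A\subseteq2^\Sigma$ satisfy $\mu_p(\mathcal A)\geqslant\theta/8$, and set $z=2L\ln(8/\theta)/\theta$. With probability at least $R^{-O(z)}$, all the $E_a$ belong to $\mathcal A$ and their union misses at most $z$ points.*

*Proof.* Put $u=1/L$. We define a second process with the same cores. Given the cores, it generates the $E_a$ independently, each one point at a time.

Let $q$ be the probability, under $\mu_p(\cdot\mid\mathcal A)$, of including the current point given the earlier decisions for $E_a$.

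- If $q\geqslant u$, keep a core point, and add a non-core point with probability $(q-u)/(1-u)$.
- If $q<u$, keep a core point with probability $q/u$, and add nothing.

Each core has law $\mu_u$, so $E_a$ has law $\mu_p(\cdot\mid\mathcal A)$.

Let $\phi(q)$ be the divergence of Bernoulli$(q)$ from Bernoulli$(p)$. By the chain rule, the expected sum of $\phi(q)$ over all points is at most $\ln(8/\theta)$ for each $E_a$. For $q\leqslant p$ we have $\phi(q)\geqslant(p-q)^2/(4u)$. Hence the probability $(u-q)_+$ of a deletion is at most $\phi(q)/\theta$, and the expected total number of deletions is at most $z/2$. The desired event therefore has probability at least $1/2$ in the second process.

It remains to bound the divergence from `Split`. Core points contribute at most $(z/2)\ln R+2$. When $q\geqslant u$, the non-core case contributes
$$G(q)=(q-u)\ln\frac{q-u}{p-u}+(1-q)\ln\frac{1-q}{1-p}.$$
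There are three ranges.

- For $q\geqslant p$, we have $G''\leqslant(2/\theta)\phi''$, and both functions vanish at $p$ together with their derivatives. So $G\leqslant2\phi/\theta$.
- For $u\leqslant q<p$, the chi-square bound gives $G(q)\leqslant2(p-q)^2/(\theta u)\leqslant8\phi(q)/\theta$.
- For $q<u$, the contribution is $G(u)\leqslant8\phi(u)/\theta\leqslant8\phi(q)/\theta$.

The total divergence is thus $O(z\ln R)$, and (1) applies. ∎

**Lemma 2.** *Let $\mathcal G$ be a family of subsets of a finite alphabet, with $\mu_\kappa(\mathcal G)\geqslant1/2$, and let $g\geqslant1$. One can declare at most $32g\kappa^{-2g}$ symbols* heavy *so that every set $Z$ of at most $2g$ non-heavy symbols satisfies*
$$\mu_\kappa\{B\in\mathcal G:Z\subseteq B\}\geqslant\kappa^{|Z|}/4.$$

*Proof.* Take a maximal family $Z_1,\ldots,Z_j$ of disjoint sets of size at most $2g$ that violate the inequality. Declare their symbols heavy. The variable $Y=\sum_i\kappa^{-|Z_i|}\mathbf 1[Z_i\subseteq B]$ has mean $j$ and variance at most $j\kappa^{-2g}$. Therefore
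$$j/4\geqslant\mathbb E[Y\mathbf 1_{\mathcal G}]\geqslant j/2-\sqrt{j\kappa^{-2g}},$$
which gives $j\leqslant16\kappa^{-2g}$. ∎

### 3.2 Spreading a proof over the cube

We use the following theorem of Moshkovitz and Raz [18]. For an absolute constant $0<\alpha<1$, a formula of size $N$ can be transformed in polynomial time into $N'\leqslant N2^{O(\Lambda^{1-\alpha})}$ constraints. Each has 7 variables over an alphabet $\Gamma$ of size $2^{O(\Lambda^{1-\alpha})}$. If the formula is satisfiable, all constraints can be satisfied. Otherwise, at most a fraction $2^{-\Omega(\Lambda^\alpha)}$ can.

We may assume that $N'\geqslant N$ and that the variables of each constraint are distinct. Set
$$\eta=2^{-\Lambda^{\alpha/2}},\qquad c_0=\alpha/30,\qquad t=\lfloor\Lambda-\Lambda^{1-c_0}\rfloor,\qquad\gamma=1/\lceil\Lambda^{3c_0}\rceil,$$
and assume $\ell\leqslant\Lambda^{c_0}$. The soundness error is at most $\eta$.

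A *location* is a point of $\{0,1\}^t$. We define a law $\nu_J$ on $J$-tuples of locations, independently in each of the $t$ coordinates:

- with probability $1-\gamma$, all $J$ locations receive the same uniform bit;
- with probability $\gamma$, they receive independent bits with a common bias, drawn uniformly from $[0,1]$.

Any $J'$ of the locations have law $\nu_{J'}$, and each single location is uniform.

A tuple is *typical* if its locations all agree outside a set of at most $2\gamma t$ coordinates. For $J\leqslant\ell$, atypical tuples have probability at most $e^{-\gamma t/3}\leqslant1/(4f^2)$. The number of typical tuples is at most
$$2^{t+O(\Lambda^{1-2c_0})}\leqslant N2^{-\Lambda^{1-c_0}/2}.\tag{2}$$

A *layout* divides $J\leqslant\ell$ positions into consecutive blocks, the last two being singletons. There are at most $2f$ layouts. A *state* is a $J$-tuple of locations, and we call its last two locations $x$ and $x'$. A *step* resamples one block from $\nu_J$, conditionally on the other blocks. A *walk* cycles through the blocks in order.

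**Lemma 3.** *For some $W=O(\Lambda^{9c_0})$, the law of a walk after $W$ steps is at most $2\nu_J$, whatever the initial state.*

*Proof.* The $t$ coordinates evolve independently. Let $\rho$ be the stationary law of one of them. For $v\in\{0,1\}^J$,
$$\rho(v)\geqslant\frac{\gamma}{(J+1)\binom J{|v|}}\geqslant\gamma4^{-J}.$$
Let $P_B$ be the orthogonal projection in $L^2(\rho)$ that averages over the positions in $B$. Let $\psi$ have mean 0 and norm 1.

Draw $v$ from $\rho$ and switch off its ones in random order. This path uses a given cube edge, between weights $j$ and $j-1$, with probability at most $1/(j\binom Jj)$. That is at most $(J+1)/\gamma$ times the $\rho$-mass of either endpoint. By Cauchy–Schwarz,
$$1\leqslant\mathbb E(\psi(v)-\psi(0))^2\leqslant\frac{2J(J+1)}\gamma\sum_{i=1}^J\|\psi-P_{\{i\}}\psi\|^2.\tag{3}$$

Let $\Pi$ be the product of the block projections, in any order, and put $\zeta=1-\|\Pi\psi\|^2$. The squared displacements of the successive projections sum to $\zeta$. Every intermediate vector is therefore within $\sqrt{J\zeta}$ of $\psi$. For $i$ in a block $B$, this gives
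$$\|\psi-P_{\{i\}}\psi\|^2\leqslant\|\psi-P_B\psi\|^2\leqslant J\zeta.$$
By (3), $\zeta\geqslant\gamma/(4J^4)$.

Hence, after $O(J^4\gamma^{-1}(J+\log(t/\gamma)))$ cycles, each coordinate has density at most $1+1/(2t)$ relative to $\rho$. Multiplying over the coordinates proves the claim. ∎

We now store a set $V_x$ of variables at each location $x$. Routing constraints through a prescribed graph is an idea used in [8, 3]. Here the routes are random walks. A *star* consists of a state drawn from $\nu_J$ and 7 independent walks of $W$ steps from it. Procedure `Store` runs steps 1 and 2 for every layout, and then step 3.

1. Give each occurrence of a variable in a constraint an independent *home* state, drawn from $\nu_J$.
2. Generate $\lceil10N'\log|\Gamma|/\eta\rceil$ independent *tests*. For each test:
   - choose a uniform constraint $\chi$ and a uniform occurrence of each of its 7 variables;
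   - draw a star conditioned on ending at the 7 corresponding homes;
   - for every state on this star, insert the variables of $\chi$ in $V_x$ and $V_{x'}$.
3. Call $x$ *overloaded* if $|V_x|$ exceeds $8f^2$ times its average value. Empty the sets at overloaded locations.

Stars can be sampled coordinate by coordinate in polynomial time. At the end, $|V_x|\leqslant2^{O(\Lambda^{1-c_0})}$ for every $x$.

Assignments $D$ to $V_x$ and $D'$ to $V_{x'}$ are *compatible* if they agree on common variables and each satisfies all constraints contained in its domain.

A *list system* gives each block a list of at most $f$ entries, depending only on the locations outside that block. An entry is either $(\text{left},D)$ or $(\text{right},D')$. The block of $x$ has only right entries, and the block of $x'$ has only left entries. A state is *consistent* if there is a compatible pair $(D,D')$ such that every block's list contains $(\text{left},D)$ or $(\text{right},D')$.

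**Lemma 4.** *If the formula is unsatisfiable, the following holds with probability $1-o(1)$ over `Store`. For every layout and every list system, consistent states have probability at most $f^{-2}$.*

*Proof.* Fix a layout. A *pattern* consists of a set $G$ of typical states with $\nu_J(G)\geqslant1/(2f^2)$, together with an index in $\{1,\ldots,f\}$ for each state of $G$ and each block. By (2), there are at most $2^{\eta^3N}$ patterns. A walk *lifts* if it stays in $G$ and each step preserves the index of the block being resampled. A star lifts if all its walks do.

*Stars often lift.* We count walks by Jensen's inequality, as in [2]. For $\omega\in G$, let $p_B(\omega)$ be the probability that a step on block $B$ stays in $G$ and preserves the index. There are at most $f$ indices, so
$$\mathbb E[1/p_B\mid G]\leqslant f/\nu_J(G)\leqslant2f^3.$$

A step conditioned on this event preserves $\nu_J(\cdot\mid G)$. The probability that a stationary walk lifts equals $\nu_J(G)$ times the expected product of the $p_B$ along such conditioned steps. By Jensen's inequality, it is at least $(2f^3)^{-W-1}$. By convexity, a star lifts with probability at least
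$$(2f^3)^{-7(W+1)}\geqslant2^{-O(\Lambda^{10c_0})}\geqslant2^9\eta.$$

*Tests often lift.* By Lemma 3, the ends of a star have joint density at most $2^7$ relative to independent states. The 7 homes in a test are independent. So, on average over the homes, a test lifts with probability at least $4\eta$.

Each of the $7N'$ occurrences is used by a test with probability $1/N'$. By McDiarmid's inequality, the lifting probability given the homes is at least $3\eta$, except with probability $\exp(-2\eta^2N'/7)$. A union bound makes this true for all patterns.

*Some lifted test is violated.* Let $\lambda$ assign a value to every occurrence. In a random test, the values of the chosen occurrences satisfy $\chi$ with probability at most $\eta$. Indeed, choosing a random occurrence of each variable defines a random assignment.

So, with probability at least $2\eta$, a test both lifts and is violated by $\lambda$. There are at most $|\Gamma|^{8N'}$ pairs consisting of a pattern and a map $\lambda$. With probability $1-o(1/f)$, each pair therefore has such a test among those generated. Assume that this holds for all layouts.

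*Conclusion.* Suppose that some list system contradicts the lemma. Let $G$ contain its consistent typical states for which neither $x$ nor $x'$ is overloaded. Then $\nu_J(G)\geqslant1/(2f^2)$. Choose a witnessing pair $(D,D')$ at each state of $G$ and record its positions in the lists. This defines a pattern. Let $\lambda$ give each occurrence its value under $D$ at its home, or an arbitrary value if this is undefined.

Consider a generated test that lifts. At each of its states, $D$ and $D'$ agree on the variables of $\chi$ and satisfy $\chi$. Consecutive states share a list entry, so these values are constant over the star. Thus $\lambda$ satisfies every generated test that lifts, a contradiction. ∎

### 3.3 Reading assignments through short symbols

We use assignment testers ([4, 9]) in the following form. There is a constant $\beta>0$ such that every Boolean circuit can be converted in polynomial time into a 3CNF formula, on its inputs and auxiliary variables, with two properties:

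- every accepted input extends to a satisfying assignment;
- if an assignment violates less than a fraction $\beta$ of the clauses, its input part is within relative distance $1/1000$ of an accepted input.

Pad all assignments $D$ to a common length. Encode them by a binary linear code Enc of polynomial length and relative distance at least $1/4$. For each $(x,x')$, apply the tester to a circuit that accepts $(\mathrm{Enc}(D),\mathrm{Enc}(D'))$ exactly for the compatible pairs. Using one truth table per 7-tuple of variables, this circuit has size $2^{O(\Lambda^{1-c_0})}$.

Let $h=\ell^{O(1)}$ be an integer, to be fixed in Section 4. Put $K=\lceil\ln(h\ell)\rceil+2$, and let $k$ be a sufficiently large constant multiple of $K$.

A *probe* consists of a clause, a position in the left codeword and a position in the right codeword. It thus has five slots, each holding a variable. A *view* is $(x,x',P)$, where $P$ is a sequence of $2k$ probes. Its *labels* are the elements of $\Sigma=\{0,1\}^{10k}$, with one bit per slot. A label is *valid* if it satisfies all $2k$ clauses. Note that $R=|\Sigma|=\ell^{O(1)}$.

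A random *query* to a view selects $k$ distinct probe indices in random order. It has one of four forms.

- A *mixed* query chooses a uniform slot in each selected probe. Its *name* is $(x,x',v_1,\ldots,v_k)$, where the $v_j$ are the chosen variables.
- A *left* query has name $(x,I)$, where $I$ is the sequence of left positions.
- A *right* query has name $(x',I')$, defined likewise.
- A *double* query has both names $(x,I)$ and $(x',I')$.

A label gives each name a *symbol* in $\{0,1\}^k$, by restriction.

Fix $(x,x')$. Suppose that there are at most $\ell$ *kinds* of query: one mixed, one left, one right, and the others double. For each of its names, or pairs of names, each kind declares at most $h$ symbols heavy. A label is heavy for a query if at least one of its symbols is heavy. A view *cheats* if some valid label is heavy for a fraction at least $1-2\ell^{-2}$ of the queries of every kind.

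**Lemma 5.** *Each non-mixed kind determines, from its own heavy symbols alone, a list of at most $f$ entries. The left kind has only left entries, and the right kind only right entries. If a fraction at least $1/\ell$ of the views at $(x,x')$ cheat, then some compatible pair $(D,D')$ has $(\mathrm{left},D)$ or $(\mathrm{right},D')$ in every list.*

*Proof.* Put $\xi=e^{-8K}/8$. List $(\text{left},D)$ if, with probability at least $\xi$ over uniform $I,I'$, the string $\mathrm{Enc}(D)|_I$ is within distance $k/25$ of a heavy left symbol. Define right entries symmetrically.

By Hoeffding's inequality, two distinct codewords have restrictions within distance $2k/25$ with probability at most $e^{-k/20}$. For given $I,I'$, the number of entries near a heavy symbol is at most $h$ plus the number of such close pairs. Any $j$ entries on one side therefore satisfy
$$j\xi\leqslant h+j^2e^{-k/20}.$$
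This fails for $j=\lceil2h/\xi\rceil$. So each list has $e^{O(K)}\leqslant f$ entries.

We decode by conditioning on part of the answer, as in [20, 12]. Choose a uniform cheating view and a label witnessing that it cheats. Permute its probes at random, together with their bits. The resulting sequence is exchangeable, and $P$ has density at most $\ell$ relative to the uniform law.

Choose a uniform slot in each probe $j$, with variable $v_j$ and bit $a_j$. The first $k$ slots form a random mixed query. Hence
$$\mathrm H(a_{\leqslant k}\mid v_{\leqslant k})\leqslant\ln2+\ln h+2k\ell^{-2}\leqslant K-\ln\ell.\tag{4}$$
By the chain rule and exchangeability, $\mathrm H(a_k\mid v_{\leqslant k},a_{<k})\leqslant K/k$.

Let $\Theta=(v_{<k},a_{<k})$. Let $\psi_\Theta(v)$ be the most likely value of $a_k$ given $\Theta$ and $v_k=v$. This predictor errs with probability at most $K/k$. We obtain three estimates.

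1. For each $j>k$, the assignment $\psi_\Theta$ disagrees with the label somewhere on probe $j$ with probability at most $5K/k$. This follows from exchangeability.
2. Given $\Theta$, the divergence of $P_{>k}$ from the uniform law is at most $K$ on average. Indeed, it is at most $\ln\ell$ on average given $v_{\leqslant k}$. Conditioning also on $a_{\leqslant k}$ adds at most (4), and forgetting $(v_k,a_k)$ cannot increase it.
3. Except with probability $2/\ell$, the label is heavy for the query on the last $k$ probes in every non-mixed kind.

By Markov's inequality, we can fix $\Theta$ so that all three bounds hold conditionally, with a factor 4 lost. Each probe $j>k$ then has divergence at most $4K/k$ from uniform. By Pinsker's inequality, its variation distance from uniform is at most $\sqrt{2K/k}$.

Labels are valid, so $\psi_\Theta$ violates at most a fraction $20K/k+\sqrt{2K/k}$ of the clauses. Our choice of $k$ makes this less than $\min\{\beta,1/200\}$. The input part of $\psi_\Theta$ is therefore within distance $1/1000$ of the encoding of a compatible pair $(D,D')$.

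On each probe $j>k$, the two input bits of the label agree with this encoding except with probability $4/1000+1/200<1/100$. With probability at least $3/4$, at most $k/25$ of these probes disagree.

Combine this with estimate 3. With probability at least $1/2$, in every non-mixed kind, $\mathrm{Enc}(D)|_I$ or $\mathrm{Enc}(D')|_{I'}$ is within distance $k/25$ of a heavy symbol on its side. This event depends only on $P_{>k}$. By (1), it has uniform probability at least $e^{-8K}/4=2\xi$. For each kind, one of the two sides accounts for at least $\xi$. ∎

## 4 The reduction

### 4.1 Growing a tree

Set
$$L=\ell^9,\qquad\kappa=L^{-4},\qquad g=\lceil4\ln(8/\varepsilon)/\varepsilon^2\rceil,\qquad h=32g\kappa^{-2g}.$$
Let $f'=f/(1+2\varepsilon)$, and let $s$ be the largest integer with $L^s\leqslant f'$. Then $2\leqslant s=o(\ell)$.

Put $L_i=L$ for $i<s$ and $L_s=\lfloor f'/L^{s-1}\rfloor$. Thus $L\leqslant L_i\leqslant L^2$ and $(1-\varepsilon)f'\leqslant\prod_iL_i\leqslant f'$. Finally, set
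$$\theta_1=\varepsilon,\quad b_1=\lfloor\varepsilon L\rfloor,\qquad\theta_i=\varepsilon/s,\quad b_i=L_i\ell^2\quad(i\geqslant2),$$
and $p_i=(1+\theta_i)/L_i$.

A *token* is either a view together with a subset of $\Sigma$, or a query name together with a subset of $\{0,1\}^k$. It carries one or two locations.

A *node* consists of a sequence of tokens and a *shape*. The shape records only the kinds of the steps that produced the node, and it determines a *rank*. The root has no tokens and has rank $s$. Nodes of rank 0 are *leaves*.

Consider a node of rank $i\geqslant1$. To draw a *random view* at this node, draw $x,x'$ from $\nu$ conditionally on the locations of its tokens, and then draw $P$ uniformly. Given the view $w$, children are formed as follows.

- A *bulk child* appends a token $(w,E)$. It has rank $i-1$.
- A *repair child* of the mixed, left or right kind appends the name of such a query, with a set $B$.
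- For each existing token there is also a double kind. A repair child of this kind **deletes that token** and appends both names of a double query, with sets $B$ and $B'$.

Repair children have rank $\max\{i-2,0\}$. A repair child *catches* a label if its new sets contain the corresponding symbols of that label. Every step increases the number of tokens by one. So a node has at most $s$ tokens and at most $\ell$ kinds of repair.

In a *random child* of a given kind, the query is random, $E$ has law $\mu_{p_i}$, and $B,B'$ are independent with law $\mu_\kappa$. Starting at the root, Algorithm `Grow` processes each node of rank $i\geqslant1$ as follows.

1. Draw a random view.
2. Run `Split` with $L_i$ and $\theta_i$, and create the corresponding $L_i$ bulk children.
3. Draw $j$ uniformly from $\{0,\ldots,b_i\}$. Create $j$ independent random repair children, of uniformly random kinds.
4. Abort if some valid label is neither in a bulk set nor caught by a repair child.

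We next give weights to the leaves. Following a shape $\sigma$ with random views and random children defines a law $\Pr_\sigma$ on the nodes of that shape. Under this law, the locations have law $\nu_J$. Moreover, each token is a function of its own locations and of a random seed, and the seeds are independent of all locations.

Let $\pi_\sigma$ be the product of the biases ($p_i$ or $\kappa$) of the tokens in shape $\sigma$. Write $\pi_0=\prod_ip_i$ for its value on the leaf shape without repairs. A repair multiplies $\pi_\sigma$ by at most $\kappa$, because every bias is at least $\kappa$. It replaces at most two bulk steps, whose biases have product at least $L^{-3}$. So a leaf shape with $e$ repairs satisfies
$$\pi_\sigma\leqslant L^{-e}\pi_0.\tag{5}$$
There are at most $\ell^{2e}$ such shapes. A leaf $v$ of such a shape receives weight
$$\mathrm{wt}(v)=\ell^{-3e}\Pr\nolimits_\sigma(v)/\pi_\sigma.$$

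**Lemma 6.** *A tree completed by `Grow` has at most $f$ leaves. If the formula is satisfiable, some set of leaves of weight at most $1+\varepsilon$ meets every completed tree.*

*Proof.* The number of leaves below a node of rank $i$ is at most $n_i$, where
$$n_0=1,\qquad n_1=(1+\varepsilon)L,\qquad n_i=L_i(n_{i-1}+\ell^2n_{i-2}).$$
Since $n_{i-1}\geqslant Ln_{i-2}$, we get $n_s\leqslant(1+\varepsilon)(1+\ell^2/L)^s\prod_iL_i\leqslant f$.

Take an assignment satisfying all constraints. Restrict it to each $V_x$, and complete the tester's assignment for each pair $(x,x')$. Every view now has a correct label, which is valid, and every query name has a correct symbol. Call a node *true* if the set in each of its tokens contains the correct label or symbol.

The root is true. By step 4, every true internal node of a completed tree has a true child. So the tree has a true leaf. A random leaf of shape $\sigma$ is true with probability $\pi_\sigma$. The true leaves therefore have total weight at most $\sum_{e\geqslant0}\ell^{2e}\ell^{-3e}\leqslant1+\varepsilon$. ∎

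### 4.2 Avoiding a light set of leaves

Call a leaf typical if its tuple of locations is typical.

**Lemma 7.** *Assume the conclusion of Lemma 4. Let $T$ be a set of leaves of weight at most $(1-\varepsilon)/\pi_0$. With probability at least $\ell^{-O(f)}$, `Grow` completes a tree whose leaves are all typical and outside $T$.*

*Proof.* We define *good* nodes by induction on the rank, and call the others bad. A leaf is good if it is typical and outside $T$.

Fix a node of rank $i\geqslant1$, a kind of repair and a query. Consider the family of sets $B$ that give a good child. For a double query, regard $(B,B')$ as one subset of two disjoint alphabets. If this family has $\mu_\kappa$-measure below $1/2$, call the query *spoiled* and declare no symbol heavy. Otherwise, declare heavy symbols by Lemma 2, using a fixed rule. The heavy symbols thus depend only on the child's shape, its retained tokens and its new names.

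A view is *usable* if:

- (a) the sets $E$ that give a good bulk child have $\mu_{p_i}$-measure at least $\theta_i/8$;
- (b) in every kind, a fraction at most $\ell^{-2}$ of its queries are spoiled;
- (c) it does not cheat.

The node is good if a random view is usable with probability at least $\theta_i/16$.

*The root is good.* Let $\beta(\sigma)$ be the probability that a random node of shape $\sigma$ is bad. Let $\beta_e$ be its maximum over the shapes with $e$ repairs, or 0 if there are none. By (5), a leaf shape with $e$ repairs has
$$\beta(\sigma)\leqslant(1-\varepsilon)\ell^{-6e}+1/f.\tag{6}$$

Now let $\sigma$ have rank $i\geqslant1$ and $e$ repairs, and let $\sigma'$ be its bulk successor. Note that $\theta_i/32\geqslant2/\ell$. Consider three events for a random node of shape $\sigma$.

1. A fraction less than $\theta_i/4$ of its bulk children are good. This has probability at most $\beta(\sigma')/(1-\theta_i/4)$.

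2. More than a fraction $2/\ell$ of its views violate (b). A query of a given kind is spoiled with probability at most $2\beta_{e+1}$. A view therefore violates (b) with probability at most $2\ell^3\beta_{e+1}$, and the event has probability at most $\ell^4\beta_{e+1}$.

3. More than a fraction $2/\ell$ of its views cheat. Fix the seeds of the tokens, and take the layout with one block per token, followed by $x$ and $x'$. The lists of Lemma 5 form a list system: the left list ignores $x'$, the right list ignores $x$, and each double list ignores the deleted token. By Lemmas 5 and 4, the states at which a fraction at least $1/\ell$ of the views cheat have probability at most $f^{-2}$. In our event, such states have conditional probability at least $1/\ell$. So the event has probability at most $\ell/f^2\leqslant1/f$.

If event 1 does not occur, a fraction at least $\theta_i/8$ of the views satisfy (a). So the node is good if none of the three events occurs. It follows that
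$$\beta(\sigma)\leqslant\frac{\beta(\sigma')}{1-\theta_i/4}+\ell^4\beta_{e+1}+\frac1f.$$

Iterate this inequality along bulk steps, using (6) and $\prod_i(1-\theta_i/4)\geqslant1-\varepsilon/2$. We obtain
$$\beta_e\leqslant2\ell^{-6e}+\ell^5\beta_{e+1}+\frac\ell f,\qquad\beta(\text{root})\leqslant\frac{1-\varepsilon}{1-\varepsilon/2}+\ell^5\beta_1+\frac\ell f.$$
Since $\ell^{5s}\leqslant f^{5/9}$, the first inequality gives
$$\ell^5\beta_1\leqslant\sum_{e=1}^s\ell^{5e}\left(2\ell^{-6e}+\ell/f\right)=O(1/\ell).$$
Hence $\beta(\text{root})<1$. The root is the only node of its shape, so it is good.

*A good node often has only good children.* Fix a usable view at a node of rank $i$. Apply Lemma 1 with $z=2L_i\ln(8/\theta_i)/\theta_i$. With probability at least $\ell^{-O(b_i)}$, all bulk children are good and at most $z$ valid labels are left uncovered. Call these labels *holes*.

A query is *free* for a label if it is not spoiled and the label is not heavy for it. By (b) and (c), every valid label has a kind in which a fraction at least $\ell^{-2}$ of the queries are free. A random query of a random kind is thus free for it with probability at least $\ell^{-3}$.

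While at least $2g\ell^3$ holes remain, a random query is free for at least $g$ of them with probability at least $1/(2\ell^3)$. By Lemma 2, a random repair child is then good and catches $g$ holes with probability at least $\kappa^{2g}/(8\ell^3)=\ell^{-O(1)}$. When fewer holes remain, the same bound holds for catching one hole.

So at most $\min\{z,\ z/g+2g\ell^3\}\leqslant b_i$ consecutive successes catch all holes. Step 3 chooses exactly the required number of children with probability $1/(b_i+1)$. Altogether, a good node passes step 4 with only good children with probability at least $\ell^{-O(b_i)}$.

It remains to sum the $b_i$ over the tree. There are at most $2f/L$ internal nodes, so those of rank 1 contribute $O(f)$. A node of larger rank contributes $\ell^2$ for each of its bulk children, and these children are internal. Such nodes contribute at most $2f\ell^2/L$ in total. The sum is $O(f)$, which proves the lemma. ∎

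### 4.3 From trees to set cover

Let $V$ be the set of typical leaves of positive weight, and put $M=|V|/\varepsilon$. Algorithm `Reduce` works as follows.

1. Run `Store` and construct the testers of Section 3.3.
2. For each $v\in V$, create $\lceil M\,\mathrm{wt}(v)\rceil$ sets, called the *copies* of $v$. Let $m$ be the total number of sets.
3. Run `Grow` independently $m\ell^{A_0f}$ times, for a large integer constant $A_0$. For each completed tree whose leaves are all typical, create one element. Put it in one uniformly chosen copy of each distinct leaf of the tree.
4. Output this instance and $\tau=(1+2\varepsilon)M$.

**Theorem 1.** *For every $0<r<1$ there are constants $A,c,f_0>0$ with the following property. Given a 3SAT formula of size $N$ and an integer $f$ with $f_0\leqslant f\leqslant2^{(\log N)^c}$, Algorithm `Reduce` runs in time polynomial in $N(\log f)^f$. It outputs an unweighted instance of frequency at most $f$, with*
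$$m\leqslant N^{1+o(1)},\qquad n\leqslant N^{1+o(1)}(\log f)^{Af}.$$
*If the formula is satisfiable, then $\mathrm{opt}\leqslant\tau$. Otherwise, $\mathrm{opt}>rf\tau$ with probability $1-o(1)$. The $o(1)$ terms are uniform in $f$.*

*Proof.* Since $R=\ell^{O(1)}$, we can choose $c$ so that $\ell R\leqslant\Lambda^{c_0/2}$.

There are at most $f$ leaf shapes. By (2), each has at most $N$ typical tuples of locations. Given its locations, a token has at most $2^{O(k\Lambda^{1-c_0})+R}$ possible values. Hence
$$|V|\leqslant N2^{O(\Lambda^{1-c_0/2})}.$$
The total weight is at most $2\kappa^{-s}\leqslant2f^4$. The bounds on $m$, $n$ and the running time follow. Lemma 6 bounds the frequency.

If the formula is satisfiable, take all copies of the typical true leaves. By Lemma 6, they form a cover of size at most $(1+\varepsilon)M+|V|=\tau$.

Otherwise, assume the conclusion of Lemma 4. Let $\mathcal S'$ consist of at most $(1-\varepsilon)^2M/\pi_0$ sets. Let $T$ contain the leaves having more than a fraction $1-\varepsilon$ of their copies in $\mathcal S'$. Then $\mathrm{wt}(T)\leqslant(1-\varepsilon)/\pi_0$.

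By Lemma 7, each run in step 3 creates an element missed by $\mathcal S'$ with probability at least $\ell^{-O(f)}\varepsilon^f\geqslant\ell^{-A_0f}$. So $\mathcal S'$ is a cover with probability at most $e^{-m}$. A union bound over the $2^m$ subfamilies shows that, with probability $1-o(1)$, no such $\mathcal S'$ is a cover.

Finally, $\pi_0\leqslant(1+3\varepsilon)/\prod_iL_i$. Therefore
$$\frac{\mathrm{opt}}\tau>\frac{(1-\varepsilon)^3}{(1+3\varepsilon)(1+2\varepsilon)^2}\,f\geqslant(1-10\varepsilon)f\geqslant rf.\qquad∎$$

## 5 Application to moderately exponential approximation

**Corollary 1.** *Assume rSH. Fix $0<r<1$ and $0<\delta<1$, and take $c,f_0$ from Theorem 1. Let $f(\cdot)\geqslant f_0$ be an integer function computable in polynomial time.*

1. *If $f(n)=o(\log n/\log\log\log n)$, no bounded-error algorithm achieves ratio $rf(n)$ on instances of frequency at most $f(n)$ in time $O^*(2^{d^{1-\delta}})$.*
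2. *If $f(m)\leqslant2^{(\log m)^{c/2}}$ for large $m$, no bounded-error algorithm achieves ratio $rf(m)$ on instances of frequency at most $f(m)$ in time $O^*(2^{m^{1-\delta}})$.*

*Proof.* Given a formula of size $N$, put $N_1=\lceil N^{1+\delta}\rceil$ and run `Reduce` with $f=f(N_1)$.

In case 1, $(\log f)^{Af}=N^{o(1)}$, so $m,n\leqslant N_1$. Duplicate elements until $n=N_1$. In case 2, add empty sets until $m=N_1$, and note that $n\leqslant2^{N^{o(1)}}$.

In both cases, comparing the size of an $rf$-approximate cover with $rf\tau$ decides satisfiability with bounded error. The total time is $2^{O(N^{1-\delta^2})}$, which contradicts rSH. ∎

## References

[1] A. A. Ageev and M. I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 8:307–328, 2004.

[2] N. Alon, S. Hoory, and N. Linial. The Moore bound for irregular graphs. *Graphs Combin.*, 18:53–57, 2002.

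[3] M. Bafna, D. Minzer, N. Vyas, and Z. Yun. Quasi-linear size PCPs with small soundness from HDX. In *Proc. STOC'25*, 2025.

[4] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 36:889–974, 2006.

[5] N. Bourgeois, B. Escoffier, and V. Th. Paschos. Efficient approximation of MIN SET COVER by "low-complexity" exponential algorithms. Cahier du LAMSADE 278, 2008.

[6] M. Cygan, M. M. Halldórsson, and G. Kortsarz. Tight bounds on subexponential time approximation of set cover and related problems. arXiv:2008.05374, 2020.

[7] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 34:1129–1146, 2005.

[8] I. Dinur and O. Meir. Derandomized parallel repetition via structured PCPs. *Comput. Complexity*, 20:207–327, 2011.

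[9] I. Dinur and O. Reingold. Assignment testers: towards a combinatorial proof of the PCP theorem. *SIAM J. Comput.*, 36:975–1024, 2006.

[10] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proc. STOC'14*, pages 624–633, 2014.

[11] D. S. Hochbaum. Approximation algorithms for the set covering and vertex cover problems. *SIAM J. Comput.*, 11:555–556, 1982.

[12] R. Impagliazzo, V. Kabanets, and A. Wigderson. New direct-product testers and 2-query PCPs. *SIAM J. Comput.*, 41:1722–1768, 2012.

[13] Karthik C. S. and D. Minzer. Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775, 2026.

[14] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *J. Comput. System Sci.*, 74:335–349, 2008.

[15] M. Krivelevich. Approximate set covering in uniform hypergraphs. *J. Algorithms*, 25:118–143, 1997.

[16] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 32:445–446, 1986.

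[17] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[18] D. Moshkovitz and R. Raz. Sub-constant error probabilistically checkable proof of almost-linear size. *Comput. Complexity*, 19:367–422, 2010.

[19] OpenAI. The Unique Games Theorem. Preprint, `github.com/openai/math`, 2026.

[20] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27:763–803, 1998.

[21] R. Saket and M. Sviridenko. New and improved bounds for the minimum set cover problem. In *Proc. APPROX'12*, pages 288–300, 2012.
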